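# Stochastic linearized generalized alternating direction method of multipliers: Exact error exponents and primal–dual resonance

Claude

*Autonomous unpublished manuscript*

## Abstract

The known high probability results for the stochastic alternating direction method of multipliers (ADMM) are one-sided estimates. They do not determine how likely the method is to fail, or how this depends on its parameters. We prove a full large deviation principle for the ergodic output of the stochastic linearized generalized ADMM (SLG-ADMM) of Hu, Guo and Han, under each of their three step-size rules. After $N$ iterations, an objective error of at least $\varepsilon$ has probability $\exp\{-NJ(\varepsilon)+o(N)\}$, where $J$ is given by a deterministic control problem. The exponent is the same for every acceleration factor $\alpha\in(0,2)$. It can depend on the penalty parameter, because rare noise can sustain a fast oscillation between the primal variable and the multiplier. We characterize the constraint matrices for which this resonance can lower the exponent. The exponent can then be finite even if the noise leaves the objective unchanged on the feasible set, and it can jump under an arbitrarily small rescaling of one constraint. The loss disappears as the penalty parameter tends to infinity.

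**Keywords:** Alternating direction method of multipliers; stochastic approximation; large deviation principle; relaxation; averaging; resonance

## 1. Introduction

We study the convex program
$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathscr X,\ y\in\mathscr Y\},\tag{1}$$
where $A\in\mathbb R^{n\times n_1}$, $B\in\mathbb R^{n\times n_2}$, the sets $\mathscr X,\mathscr Y$ are closed and convex, and $\theta_2$ is convex and possibly nonsmooth. The function $\theta_1$ is convex and differentiable near $\mathscr X$. It is observed only through unbiased stochastic gradients $G(x,\xi)$.

ADMM goes back to Glowinski and Marroco (1975) and Gabay and Mercier (1976). Eckstein and Bertsekas (1992) added an acceleration factor $\alpha\in(0,2)$; see also Fang *et al.* (2015). Stochastic versions with $\alpha=1$ were analyzed by Ouyang *et al.* (2013) and Gao *et al.* (2018). Hu *et al.* (2024) combined these ideas in SLG-ADMM and proved tail bounds for bounded $\mathscr X$ and light-tailed noise. For a fixed tolerance, their main bound gives a failure probability of at most $\exp\{-c\sqrt N\}$. Deng *et al.* (2026) obtained tail bounds for an accelerated mini-batch variant. Such upper bounds leave two basic questions open. What is the actual probability of failure? Does the acceleration factor reduce it?

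The diffusion approximations of Zhou *et al.* (2020) and Li (2024) do not answer these questions, since they describe typical behavior in a scaling with a growing penalty. For ordinary stochastic approximation, large deviations of paths are well understood (Kushner, 1984; Dupuis and Kushner, 1987; Hult *et al.*, 2025). There are also results for the last iterate of stochastic gradient descent (Bajović *et al.*, 2023) and for averaged regression estimators (Slaoui, 2013). That theory does not cover ADMM, whose multiplier step does not vanish. On the rare events that matter, the multiplier can be unbounded and the primal iterates can oscillate too fast to have a limit path.

In this paper, we answer both questions at the exponential scale. To our knowledge, these are the first matching upper and lower exponential estimates for a stochastic ADMM.

- The ergodic output satisfies a large deviation principle with speed $N$. Its rate function does not depend on $\alpha$ (Theorem 7 and Corollary 8).
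- The rate function is that of a control problem whose state includes the amplitudes and phases of primal–dual oscillations. With $P$ the orthogonal projector onto $(\operatorname{range}B)^\perp$, these oscillations lower the rate function on some instance if and only if $0<\operatorname{rank}(PA)<n_1$. The loss can depend on rational relations among the singular values of $PA$, and it vanishes as the penalty grows (Theorem 10).

The main step is a pathwise averaging result for ADMM with arbitrary inputs (Lemma 5). It uses two classical devices: rotating coordinates (Bogoliubov and Mitropolsky, 1961) and the integral form of subgradient flows (Brézis, 1973). The description of a long-time, small-noise rate function as an action per unit time follows Bertini *et al.* (2022), who treat nondegenerate diffusions. A different primal–dual resonance, driven by a changing environment, is studied by Baelde (2026).

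Section 2 states the algorithm and defines the rate function. Section 3 contains the analysis, and Section 4 concludes.

**Notation 1.** *On complex vectors, $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian product. We write $B^+$ for the pseudoinverse, $\iota$ for an indicator function, $f^*$ for the convex conjugate, and $f^{**}$ for the closed convex hull. The letter $C$ denotes constants independent of $N$. Random vectors $z_N$ satisfy the large deviation principle (LDP) with lower semicontinuous rate function $I$ if, for every Borel set $E$, all limit points of $N^{-1}\ln\Pr\{z_N\in E\}$ lie between $-\inf_{\operatorname{int}E}I$ and $-\inf_{\operatorname{cl}E}I$.*

## 2. Stochastic Linearized Generalized ADMM and Its Averaged Model

We first recall the method of Hu *et al.* (2024), and then introduce the control problem that describes its rare events.

> **Algorithm 1: SLG-ADMM.** Fix $x^0\in\mathscr X$, $y^0\in\mathscr Y$, $\lambda^0$, $\alpha\in(0,2)$ and $\beta>0$. For $k=0,1,\dots$, draw $g^k=G(x^k,\xi_k)$ and set
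> $$\begin{aligned}
> x^{k+1}&=\arg\min_{x\in\mathscr X}\Big\{\langle g^k-A^T\lambda^k,x\rangle+\tfrac\beta2\|Ax+By^k-b\|^2+\tfrac12\|x-x^k\|^2_{G_{1,k}}\Big\},\\
> \tilde r^k&=Ax^{k+1}+By^k-b,\\
> y^{k+1}&=\arg\min_{y\in\mathscr Y}\Big\{\theta_2(y)-\langle\lambda^k,By\rangle+\tfrac\beta2\|\alpha\tilde r^k+B(y-y^k)\|^2+\tfrac12\|y-y^k\|^2_{G_2}\Big\},\\
> \lambda^{k+1}&=\lambda^k-\beta\big(\alpha\tilde r^k+B(y^{k+1}-y^k)\big).
> \end{aligned}$$
> Return $(\bar x_N,\bar y_N)=\frac1N\sum_{k=1}^N(x^k,y^k)$.

Here $G_2\succeq0$ and $G_{1,k}=\tau_kI_{n_1}-\beta A^TA\succ0$. We put $\eta_k=1/\tau_k$ and allow three rules:

- **(S1)** $\tau_k\equiv\tau(N)$, with $\tau(N)\to\infty$ and $\tau(N)=o(N)$;
- **(S2)** $\tau_k=\tau_0+c_1k^{c_2}$, with $c_1>0$ and $0<c_2<1$;
- **(S3)** $\tau_k=\tau_0+\mu k$, with $\mu>0$.

Under (S1) and (S2) we set $\mu=0$. These rules contain the choices $\sqrt N+M$, $\sqrt k+M$ and $\mu(k+1)+M$ of Hu *et al.* (2024). The following conditions are in force throughout.

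**Assumption.**

(i) $\mathscr X$ is compact, $\theta_2$ is finite on $\mathbb R^{n_2}$, $B$ has full column rank, and (1) has a feasible point in $\operatorname{int}\mathscr X\times\operatorname{int}\mathscr Y$.

(ii) The $\xi_k$ are independent copies of $\xi$. The map $G$ is measurable and continuous in probability in $x$. For $x\in\mathscr X$,
$$\mathbb E\,G(x,\xi)=\nabla\theta_1(x),\qquad \mathbb E\exp\{\|G(x,\xi)-\nabla\theta_1(x)\|^2/\sigma^2\}\le e.$$

(iii) For some $\kappa\ge0$ and all $x,x'\in\mathscr X$, almost surely
$$\langle G(x,\xi)-G(x',\xi),x-x'\rangle\ge\kappa\|x-x'\|^2.$$
If $\kappa=0$, then $\langle a,G(x,\xi)\rangle$ has infinite essential supremum for all $x\in\mathscr X$ and $a\ne0$.

Relative interiors suffice in (i), after restriction to affine hulls. Condition (iii) covers strongly convex sample losses, including regularized finite sums, and convex sample losses with fully supported noise. It is used only for the lower bound in the LDP.

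We move the point in (i) to the origin, so that $b=0$. Define
$$P=I_n-BB^+,\qquad S=(A^TPA)^{1/2},\qquad y(x)=-B^+Ax,$$
$$h(x)=\theta_2(y(x)),\qquad \mathscr K=\{x\in\mathscr X\mid y(x)\in\mathscr Y\}.$$
Since $Ax+By=PAx+B(y-y(x))$, problem (1) amounts to minimizing $F=\theta_1+h$ over $\mathscr K\cap\ker S$. Let $\theta^*$ be the optimal value and $\Pi$ the orthogonal projector onto $\ker S$.

Let $\mathscr V=\mathbb R^{n_1}+i\operatorname{range}S$. The closure $\mathbb T$ of $\{e^{-itS}\mid t\in\mathbb R\}$ is a compact group of isometries of $\mathscr V$, with Haar probability measure $dU$. A point $p\in\mathscr V$ represents the oscillation $\operatorname{Re}Up$, $U\in\mathbb T$. For real $g$ we have $\langle g,\operatorname{Re}Up\rangle=\langle U^*g,p\rangle$. On each eigenspace of $S$ with positive eigenvalue, $U$ acts as a uniformly distributed phase. Therefore
$$\begin{aligned}
\int\operatorname{Re}Up\,dU&=\Pi p,&\int\|\operatorname{Re}Up\|^2dU&\ge\tfrac12\|p\|^2,\\
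\int\|S\operatorname{Re}Up\|^2dU&=\tfrac12\|Sp\|^2,&\int\|\operatorname{Im}Up\|^2dU&=\tfrac12\|p-\Pi p\|^2.
\end{aligned}\tag{2}$$

On the compact convex set $\mathscr D=\{p\in\mathscr V\mid\operatorname{Re}Up\in\mathscr K\text{ for all }U\in\mathbb T\}$, put
$$\Phi(p)=\int h(\operatorname{Re}Up)\,dU+\frac\beta4\|Sp\|^2+\frac\mu8\|p-\Pi p\|^2,$$
and let $\Phi=+\infty$ elsewhere. This function is convex, and Lipschitz on $\mathscr D$. The noise enters through
$$\Lambda(x,a)=\ln\mathbb E\,e^{\langle a,G(x,\xi)\rangle},\qquad\bar\Lambda(p,a)=\int\Lambda(\operatorname{Re}Up,\operatorname{Re}Ua)\,dU,$$
$$\ell(p,u)=\sup_{a\in\mathscr V}\{\langle a,u\rangle-\bar\Lambda(p,a)\}\ge0.$$

By (ii), $\sup_x\mathbb E\,e^{c_0\|G(x,\xi)\|^2}<\infty$ for some $c_0>0$. Hence $\Lambda$ and $\bar\Lambda$ are continuous and $O(1+\|a\|^2)$. Their gradients in $a$ are continuous and, by convexity, $O(1+\|a\|)$. Markov's inequality also gives
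$$\Pr(\Omega_N^c)\le e^{-(c_0R_0-C)N},\qquad\Omega_N=\Big\{\sum_{k<N}\|g^k\|^2\le R_0N\Big\}.\tag{3}$$

A pair $(p,u)$ of $\mathscr V$-valued functions on an interval is **admissible** if $p$ is locally absolutely continuous, $u$ is locally square integrable, and
$$-\dot p-u\in\partial\Phi(p)\quad\text{a.e.}$$
For $\mu=0$, define
$$I=\sup_{T>0}I_T^{**},\qquad I_T(z)=\inf\Big\{\frac1T\int_0^T\ell(p,u)\,dt\ \Big|\ \frac1T\int_0^T\Pi p\,dt=z\Big\}.\tag{4}$$
For $\mu>0$, define
$$I(z)=\inf\Big\{\int_{-\infty}^0\mu e^{\mu t}\ell(p,u)\,dt\ \Big|\ \int_{-\infty}^0\mu e^{\mu t}\Pi p\,dt=z\Big\}.\tag{5}$$
The infima run over admissible pairs, with no initial condition. In each formula we call the two averages the *cost* and the *mean* of the pair. Neither $\alpha$ nor $G_2$ appears in these definitions.

**Proposition 2.** *Let $p:[0,T]\to\mathscr D$ be measurable and $u\in L^2$.*

*(a) The pair $(p,u)$ is admissible, after a change on a null set, if and only if*
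$$\tfrac12\|p(t)-q\|^2-\tfrac12\|p(s)-q\|^2\le\int_s^t\big(\Phi(q)-\Phi(p)-\langle u,p-q\rangle\big)\tag{6}$$
*for all $q\in\mathscr D$ and all $s<t$ outside a fixed null set.*

*(b) For a positive continuous weight $w$, the integral $\int w\,\ell(p,u)$ is the supremum of $\int w\,(\langle a,u\rangle-\bar\Lambda(p,a))$ over any family of functions $a$ that is dense in $L^2$.*

*Proof.* (a) Necessity follows by integrating the subgradient inequality. Conversely, let $M$ be the supremum of $\|p(r)-p(s)\|$ over nonexceptional $r\in[s,t]$. Taking $q=p(s)$ gives $M^2/2\le M\int_s^t(C+\|u\|)$. So $p$ has an absolutely continuous version. Differentiate (6) at the Lebesgue points of $u$ where $\dot p$ exists.

(b) The functional is continuous on $L^2$ and bounded above by $\int w\,\ell$. Insert a measurable pointwise maximizer over $\|a\|\le j$, and use monotone convergence as $j\to\infty$. □

## 3. Large Deviation Analysis of SLG-ADMM

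Subsection 3.1 relates the iterates to admissible pairs. Subsection 3.2 proves the LDP, and Subsection 3.3 examines resonance.

### 3.1 Pathwise averaging

This subsection is deterministic: the inputs $g^k$ are arbitrary vectors. Write
$$r^k=Ax^k+By^k,\qquad\tilde\lambda^k=\lambda^k-\beta\tilde r^k,\qquad\chi^k=\lambda^k+(1-\alpha)\beta By^k,$$
and $\lambda_B=(I_n-P)\lambda$. The optimality conditions and the multiplier update read
$$\begin{aligned}
\zeta^k&:=A^T\tilde\lambda^k-g^k-G_{1,k}(x^{k+1}-x^k)\in\partial\iota_{\mathscr X}(x^{k+1}),\\
d^k&:=B^T\lambda^{k+1}-G_2(y^{k+1}-y^k)\in\partial(\theta_2+\iota_{\mathscr Y})(y^{k+1}),\\
\chi^{k+1}&=\chi^k-\alpha\beta r^{k+1}.
\end{aligned}\tag{7}$$
We use the positive definite form
$$\mathcal E(y,\lambda)=\frac{\|\lambda+(1-\alpha)\beta By\|^2}{2\alpha\beta}+\frac{(2-\alpha)\beta}2\|By\|^2+\frac12\|y\|_{G_2}^2.$$
The first lemma is a version of the identity in Hu *et al.* (2024, Lemma 5).

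**Lemma 3.** *For every $k$ and $x\in\mathscr K$,*
$$\langle\tilde\lambda^k,Ax^{k+1}\rangle+\langle d^k,y^{k+1}\rangle+\tfrac{(2-\alpha)\beta}2\|\tilde r^k\|^2\le\mathcal E(y^k,\lambda^k)-\mathcal E(y^{k+1},\lambda^{k+1}),\tag{8}$$
$$\langle A^T\tilde\lambda_B^k,x^{k+1}-x\rangle+\theta_2(y^{k+1})-h(x)\le\mathcal E(y^k-y(x),\lambda_B^k)-\mathcal E(y^{k+1}-y(x),\lambda_B^{k+1}).\tag{9}$$

*Proof.* Substituting the definitions of $\tilde\lambda^k$ and $\lambda^{k+1}$ and expanding gives
$$\langle\tilde\lambda^k,Ax^{k+1}\rangle+\langle\lambda^{k+1},By^{k+1}\rangle=\frac{\|\chi^k\|^2-\|\chi^{k+1}\|^2}{2\alpha\beta}+\frac{(2-\alpha)\beta}2\big(\|By^k\|^2-\|By^{k+1}\|^2-\|\tilde r^k\|^2\big).$$
Adding $\langle G_2(y^k-y^{k+1}),y^{k+1}\rangle\le\frac12\|y^k\|_{G_2}^2-\frac12\|y^{k+1}\|_{G_2}^2$ proves (8).

Only the linear relations defining $\tilde r^k,\tilde\lambda^k,\lambda^{k+1},d^k$ were used. They remain true if we project the multipliers and $\tilde r^k$ onto $\operatorname{range}B$, replace $y^j$ by $y^j-y(x)$, and replace $Ax^{k+1}$ by $(I_n-P)A(x^{k+1}-x)$. Since $\langle d^k,y^{k+1}-y(x)\rangle\ge\theta_2(y^{k+1})-h(x)$, (9) follows. □

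Next, we bound on average all quantities except $P\lambda^k$. Set
$$\omega_k=1+\|g^k\|^2+\|\zeta^k\|+\|y^k\|^2+\|y^{k+1}\|^2+\|\lambda_B^k\|+\|\lambda_B^{k+1}\|.$$

**Lemma 4.** *For all inputs,*
$$\|\chi^N\|^2+\sum_{k<N}\omega_k\le C\Big(N+\sum_{k<N}\|g^k\|^2\Big).$$

*Proof.* The sets $\mathscr X,\mathscr Y$ contain balls of some radius $r_0>0$ about the origin. As $\mathscr X$ is bounded and $\theta_2$ has an affine minorant, (7) gives
$$\begin{aligned}
\langle\tilde\lambda^k,Ax^{k+1}\rangle&\ge r_0\|\zeta^k\|-C\|g^k\|+\tfrac12\|x^{k+1}\|^2_{G_{1,k}}-\tfrac12\|x^k\|^2_{G_{1,k}},\\
\langle d^k,y^{k+1}\rangle&\ge r_0\|d^k\|-C(1+\|y^{k+1}\|).
\end{aligned}$$
The terms containing $G_{1,k}$ sum to at least $-C\tau_N\ge-CN$. Also $\|y^k\|^2\le C(1+\|\tilde r^k\|^2)$. Sum (8), and absorb the terms linear in $\|y^{k+1}\|$ by Young's inequality. This yields
$$\mathcal E(y^N,\lambda^N)+\sum_{k<N}\big(\|\zeta^k\|+\|d^k\|+\|y^k\|^2\big)\le C\Big(N+\sum_{k<N}\|g^k\|\Big).$$
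Finally, $\|\lambda_B^{k+1}\|\le C\|B^T\lambda^{k+1}\|\le C(\|d^k\|+\|y^k\|+\|y^{k+1}\|)$. □

The remaining component $P\lambda^k$ forms an oscillator with $x^k$. We follow it in the coordinates
$$\gamma_k=\sqrt{\alpha\beta\eta_k},\qquad U_k=\exp\Big(-iS\sum_{j<k}\gamma_j\Big),\qquad\rho^k=S^+A^TP\lambda^k,$$
$$\nu^k=\gamma_k\Big(\frac{\rho^k}{\alpha\beta}+\frac12Sx^k\Big),\qquad p^k=U_k^*(x^k+i\nu^k).$$
Thus $x^k=\operatorname{Re}U_kp^k$, and $U_k$ does not depend on the inputs.

A *block* is a set of consecutive indices $k_0\le k<k_1$, with $k_1\le N$, equipped with a clock $t_{k+1}=t_k+\eta_k$. We identify a sequence on a block with the step function that takes its $k$th value on $[t_k,t_{k+1})$.

**Lemma 5.** *Fix $T>0$. Take a sequence of runs with $N\to\infty$, and in each run a block with*
$$t_{k_0}\to0,\qquad t_{k_1}\to T,\qquad\eta:=\eta_{k_0}\to0,\qquad\sum_{k_0\le k<k_1}\omega_k=O(1/\eta).$$
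*Along a subsequence, there is an admissible pair $(p,u)$ on $[0,T]$ such that $p^k\to p$ a.e. and $U_k^*g^k\to u$ weakly in $L^2$. Moreover,*
$$\sum_{k_0\le k<k_1}\eta_k\varphi(t_k,U_k,x^k)\to\int_0^T\!\!\int\varphi(t,U,\operatorname{Re}Up(t))\,dU\,dt\tag{10}$$
*for every bounded $\varphi$ that is continuous apart from finitely many jumps in $t$.*

*Proof.* All estimates below are uniform on the block.

*Step 1: the phases equidistribute.* Since $\tau_{k+1}-\tau_k\to\mu$, we have $\tau_k=\tau_{k_0}e^{\mu t_k+o(1)}$. Hence $\eta_k$ is of order $\eta$, and $\gamma_{k+1}/\gamma_k=1-\mu\eta_k/2+o(\eta)$.

By Weyl's theorem, long time averages of a continuous function along $t\mapsto e^{-itS}U$ converge to its Haar integral, uniformly in $U\in\mathbb T$. The phase $\sum\gamma_j$ advances in steps of order $\eta^{1/2}$, and it gains any fixed amount in clock time $O(\eta^{1/2})$. So, for continuous $\varphi$ and $0\le s<t\le T$,
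$$\sum_{s\le t_k<t}\eta_k\varphi(U_k)\to(t-s)\int\varphi\,dU.\tag{11}$$

*Step 2: compactness of $p^k$.* We have $A^TP\lambda^k=S\rho^k$ and $\rho^{k+1}=\rho^k-\alpha\beta Sx^{k+1}$. By (7), $x^{k+1}=x^k+\eta_kS\rho^k-\eta_kf^k$, where
$$f^k=g^k+\zeta^k-A^T\tilde\lambda_B^k+\beta S^2x^{k+1}-\beta A^TA(x^{k+1}-x^k),\qquad\|f^k\|\le C\omega_k.$$
In the new coordinates,
$$\begin{aligned}
x^{k+1}&=x^k+\gamma_kS\nu^k-\tfrac12\gamma_k^2S^2x^k-\eta_kf^k,\\
\nu^{k+1}&=\frac{\gamma_{k+1}}{\gamma_k}\Big(\nu^k-\tfrac12\gamma_kS(x^k+x^{k+1})\Big).
\end{aligned}$$
Without $f^k$ and the factor $\gamma_{k+1}/\gamma_k$, this map of $x^k+i\nu^k$ agrees with $e^{-i\gamma_kS}$ up to $O(\gamma_k^3)=o(\eta)$. Consequently,
$$p^{k+1}-p^k=-\eta_kU_{k+1}^*\big(f^k+\tfrac{i\mu}2\nu^k\big)+o(\eta)\big(\|p^k\|+\omega_k\big).\tag{12}$$

Gronwall's inequality gives $\|p^k-p^{k_0}\|\le C+C(t_k-t_{k_0})\|p^{k_0}\|$. Since $x^k$ is bounded, on a short initial clock interval of fixed length we get
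$$\|\operatorname{Re}U_kp^{k_0}\|\le C+\tfrac14\|p^{k_0}\|.$$
By (2) and (11), the root mean square of the left side over this interval is at least $(2^{-1/2}-o(1))\|p^{k_0}\|$. Thus $p^{k_0}$ is bounded.

By (12), $p^k$ is now bounded and has bounded total variation. Helly's theorem gives a pointwise limit $p$ along a subsequence. The functions $U_k^*g^k$ are bounded in $L^2$, so we may also extract a weak limit $u$.

Approximating $p$ by step functions and using (11) proves (10). The same argument allows $\varphi$ to depend on $\nu^k$, with $\operatorname{Im}Up$ in the limit. Taking $\varphi=\operatorname{dist}(x,\mathscr X)$ shows that $\operatorname{Re}Up(t)\in\mathscr X$ for a.e. $(t,U)$. It remains to prove admissibility.

*Step 3: single steps are small.* Since $\omega_k=O(1/\eta)$, the vectors $g^k$, $y^k$ and $\lambda_B^{k+1}-\lambda_B^k$ are $O(\eta^{-1/2})$. As $\sum\|\lambda_B^k\|=O(1/\eta)$, every $\lceil\eta^{-1/4}\rceil$ consecutive indices include one with $\|\lambda_B^k\|=O(\eta^{-3/4})$. The increment bound extends this estimate to the whole block.

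Also $A^TP\lambda^k=O(\eta^{-1/2})$, because $\nu^k$ is bounded. Now $x^{k+1}$ is the projection of $x^k-\eta_k(g^k-A^T\lambda^k+\beta A^Tr^k)$ onto $\mathscr X$. Hence $x^{k+1}-x^k=O(\eta^{1/4})$. The recursion for $\nu^k$ gives $\nu^{k+1}-\nu^k=O(\eta^{1/2})$.

*Step 4: the limit inequality.* Fix $q\in\mathscr D$, and put $q^k=\operatorname{Re}U_kq\in\mathscr K$ and $e_k=\mathcal E(y^k-y(q^k),\lambda_B^k)$. By (12),
$$\begin{aligned}
\tfrac12\|p^{k+1}-q\|^2-\tfrac12\|p^k-q\|^2&\le\langle p^{k+1}-p^k,p^{k+1}-q\rangle\\
&=-\eta_k\langle f^k,x^{k+1}-q^{k+1}\rangle-\tfrac\mu2\eta_k\langle\nu^k,\nu^k-\operatorname{Im}U_kq\rangle+o(\eta)\omega_k.
\end{aligned}$$
The term containing $\zeta^k$ is nonpositive. To the term containing $\tilde\lambda_B^k$, apply (9) with $x=q^{k+1}$. The right side of (9) is then $e_k-e_{k+1}+o(1)\omega_k$, since $q^{k+1}-q^k=o(1)$. Using Step 3, convexity of squared norms, and $\eta_{k+1}\le\eta_k$, we obtain
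$$\begin{aligned}
&\tfrac12\|p^{k+1}-q\|^2+\eta_{k+1}e_{k+1}-\tfrac12\|p^k-q\|^2-\eta_ke_k\\
&\quad\le\eta_k\Big[h(q^k)-\theta_2(y^{k+1})+\tfrac\beta2\big(\|Sq^k\|^2-\|Sx^k\|^2\big)\\
&\qquad\qquad+\tfrac\mu4\big(\|\operatorname{Im}U_kq\|^2-\|\nu^k\|^2\big)-\langle U_k^*g^k,p^k-q\rangle\Big]+o(\eta)\omega_k.
\end{aligned}\tag{13}$$

We eliminate $y^{k+1}$ as follows. Let $\psi$ be a Moreau envelope of $\theta_2+\iota_{\mathscr Y}$. Since $y^{k+1}-y(x^{k+1})=B^+r^{k+1}$,
$$\theta_2(y^{k+1})\ge\psi(y(x^{k+1}))+\frac1{\alpha\beta}\big\langle\nabla\psi(y(x^{k+1})),B^+(\chi^k-\chi^{k+1})\big\rangle.$$
The last terms, multiplied by $\eta_k$, sum to $o(1)$ over any subinterval. Indeed, summation by parts produces boundary terms of size $O(\eta^{1/4})$. The increments of $\eta_k\nabla\psi(y(x^{k+1}))$ are $o(\eta)$, while $\|B^+\chi^k\|\le C\omega_k$.

Next, $\sqrt\eta\,\omega_k\to0$ in $L^1$, hence a.e. along a subsequence. Since $e_k\le C\omega_k^2$, we have $\eta_ke_k\to0$ outside a null set of times independent of $q$.

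Sum (13) between two nonexceptional times and pass to the limit using (2) and (10). The result is (6), with $h(\operatorname{Re}Up)$ replaced by $\psi(y(\operatorname{Re}Up))$ in the formula for $\Phi(p)$. Let $\psi$ increase to $\theta_2+\iota_{\mathscr Y}$. Monotone convergence shows that $y(\operatorname{Re}Up(t))\in\mathscr Y$ for a.e. $(t,U)$, so $p(t)\in\mathscr D$ a.e., and that (6) holds. Proposition 2(a) completes the proof. □

The proof explains why $\alpha$ disappears. It changes the speed at which $U_k$ moves through $\mathbb T$, but not the limiting distribution of $U_k$.

### 3.2 Exact error exponents

For the lower bound, we need changes of measure that make the algorithm follow a prescribed pair from any state.

**Lemma 6.** *For each $\delta\in(0,1)$ there is $c_\delta\ge1$ with the following property. Let $(p^\circ,u^\circ)$ be admissible on $[0,T]$, with $T>c_\delta$ and $\int_0^T\ell(p^\circ,u^\circ)<\infty$. There are probability densities $D_{t,U,x}(\xi)$, relative to the law of $\xi$, such that*
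$$v(t,U,x)=\mathbb E[D_{t,U,x}G(x,\xi)],\qquad H(t,U,x)=\mathbb E[D_{t,U,x}\ln D_{t,U,x}]$$
*have these properties:*

*(a) $v$ is continuous apart from a jump at $t=1$, and $\mathbb E[D_{t,U,x}\|G(x,\xi)\|^2]$ is bounded.*

*(b) $H\le c_\delta$ for $t<1$. For $t\ge1$, $H$ is a continuous function of $(t,U)$ alone, and*
$$\int_1^T\Big(\int H\,dU-\ell(p^\circ,u^\circ)\Big)_+dt\le\delta.$$

*(c) Every admissible pair with $u(t)=\int U^*v(t,U,\operatorname{Re}Up(t))\,dU$ satisfies $\|p(t)-p^\circ(t)\|\le2\delta$ on $[c_\delta,T]$.*

*Proof.* Write $\bar H(p,a)=\langle a,\nabla_a\bar\Lambda(p,a)\rangle-\bar\Lambda(p,a)\ge0$. Let $a_j(t)$ maximize $\langle a,u^\circ\rangle-\bar\Lambda(p^\circ,a)-\|a\|^2/(2j)$. Then
$$\nabla_a\bar\Lambda(p^\circ,a_j)=u^\circ-a_j/j,\qquad\bar H(p^\circ,a_j)+\|a_j\|^2/j\le\ell(p^\circ,u^\circ).$$
Thus $a_j\in L^2$ and $a_j/j\to0$ in $L^2$. Take $j$ large, and a continuous function $a$ close to $a_j$ in $L^2$. By the growth bounds on $\bar\Lambda$ and its gradient, we can ensure
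$$\int_0^T\|\nabla_a\bar\Lambda(p^\circ,a)-u^\circ\|\le\delta,\qquad\int_0^T\big(\bar H(p^\circ,a)-\ell(p^\circ,u^\circ)\big)_+\le\delta.\tag{14}$$

For $t\ge1$, put $x^\circ=\operatorname{Re}Up^\circ(t)$, $a^\circ=\operatorname{Re}Ua(t)$ and
$$D_{t,U,x}=\exp\{\langle a^\circ,G(x^\circ,\xi)\rangle-\Lambda(x^\circ,a^\circ)\}.$$
Assumption (ii) gives (a) on this range, and $\int H\,dU=\bar H(p^\circ,a)$ gives (b).

This density does not depend on $x$. By Assumption (iii), $v(t,U,\cdot)$ is therefore monotone with modulus $\kappa$. Also $\int U^*v(t,U,x^\circ)\,dU=\nabla_a\bar\Lambda(p^\circ,a)$. For a pair as in (c), monotonicity of $\partial\Phi$, (2) and (14) yield
$$\|p(t)-p^\circ(t)\|\le e^{-\kappa(t-1)/2}\|p(1)-p^\circ(1)\|+\delta\qquad(t\ge1).\tag{15}$$
If $\kappa>0$, take $D=1$ for $t<1$ and choose $c_\delta$ large.

Suppose $\kappa=0$. By (iii), $\Lambda(x,\cdot)$ is strictly convex, and $\Lambda(x,sa)/s$ increases to infinity as $s\to\infty$. By compactness, this divergence is uniform over $x\in\mathscr X$ and $\|a\|=1$. Hence $\nabla_a\Lambda(x,a)=v$ has a unique solution $a$, which is continuous in $(x,v)$.

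For $t<1$, use the exponential tilt of $G(x,\xi)$ whose mean is $L(x-\operatorname{Re}Up^\circ(1))$. Its entropy and second moment are bounded in terms of $L$ alone. By (2) and the subgradient inequality,
$$\tfrac d{dt}\|p-p^\circ(1)\|\le C-\tfrac L2\|p-p^\circ(1)\|\quad\text{a.e. on }[0,1].$$
A large $L$, depending only on $\delta$, gives $\|p(1)-p^\circ(1)\|\le\delta$. Now (15) proves (c). □

We can now prove the main theorem.

**Theorem 7.** *Under any of (S1)–(S3), $\bar x_N$ satisfies the LDP with the rate function $I$ given by (4) or (5). In particular, the rate function is independent of $\alpha\in(0,2)$, of $G_2$ and of the starting point. It is also the same for all rules of types (S1) and (S2).*

*Proof.* Since $\mathscr X$ is compact, it suffices to show that the upper and lower limits of $N^{-1}\ln\Pr\{\|\bar x_N-z\|<r\}$ both tend to $-I(z)$ as $r\downarrow0$, for every $z$ (Dembo and Zeitouni, 1998, Theorem 4.1.11). We may replace $\bar x_N$ by $N^{-1}\sum_{k<N}x^k$, which differs from it by $O(1/N)$.

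*Blocks.* Fix $T$. If $\mu=0$, start at index $\lceil\sqrt N\rceil$ and cut off successive blocks. Each time, reset the clock to zero and take the indices with $t_k<T$. Discard the incomplete last block. The block lengths $m$ satisfy $m\to\infty$, $m=o(N)$ and $m\eta_k\to T$, uniformly. So there are $o(N)$ blocks, and they cover all but $o(N)$ indices.

If $\mu>0$, set $t_N=0$ and use the single block $t_k\ge-T$, shifting time by $T$ in Lemmas 5 and 6. It omits a fraction $e^{-\mu T}+o(1)$ of the indices. On this block,
$$1/N=\eta_k(\mu e^{\mu t_k}+o(1)).\tag{16}$$

Call a block of length $m$ *regular* if $\sum\omega_k\le Rm$, where $R$ is a large constant. Lemma 5 applies to regular blocks. By Lemma 4, the number of indices in irregular blocks is at most
$$\frac CR\Big(N+\sum_{k<N}\|g^k\|^2\Big).\tag{17}$$
For a block and a continuous $\mathscr V$-valued function $a$, put
$$Z(a)=\sum_k\Big(\langle a(t_k),U_k^*g^k\rangle-\Lambda\big(x^k,\operatorname{Re}U_ka(t_k)\big)\Big).$$
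Conditionally on the samples before the block, $e^{Z(a)}$ has expectation one.

*Upper bound for $\mu=0$.* Fix $c\in\mathbb R^{n_1}$, a real number $V>I_T^*(c)$, and continuous functions $a_1=0,a_2,\dots$ dense in $L^2[0,T]$. We claim that there is $j_0$ such that, for $N\ge j_0$ and all inputs, every regular block satisfies
$$\sum_k\langle c,x^k\rangle\le mV+\max_{j\le j_0}Z(a_j).$$
Otherwise, take violating blocks with $j_0\to\infty$. Lemma 5 gives an admissible pair with
$$\frac1T\int_0^T\langle c,\Pi p\rangle\ge V+\frac1T\int_0^T\big(\langle a_j,u\rangle-\bar\Lambda(p,a_j)\big)\quad\text{for all }j.$$
By Proposition 2(b), this contradicts $V>I_T^*(c)$.

By the claim and (17), on $\Omega_N$,
$$N\langle c,\bar x_N\rangle\le N\big(V+C'/R+o(1)\big)+\sum_{\text{blocks}}\max_{j\le j_0}Z(a_j),$$
where $C'$ does not depend on $R$. The exponential of the last sum has expectation at most $j_0^{o(N)}$. Markov's inequality gives
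$$\limsup_N\frac1N\ln\Pr\big(\Omega_N\cap\{\|\bar x_N-z\|<r\}\big)\le V-\langle c,z\rangle+r\|c\|+C'/R.$$
Let $R\to\infty$, then $R_0\to\infty$ using (3), and then $r\downarrow0$. Optimizing over $V$, $c$ and $T$ gives the bound $-I(z)$.

*Upper bound for $\mu>0$.* Fix $V<I(z)$, and choose $R_0$ with $\Pr(\Omega_N^c)\le e^{-NV}$. Choose continuous, compactly supported functions $a_j$ such that, for every integer $T$, those supported in $[-T,0]$ are dense in $L^2[-T,0]$. Compute $Z(a_j)$ on a block containing the support of $a_j$.

We claim that for some $j_0$ and all $N\ge j_0$, the event $\Omega_N\cap\{\|\bar x_N-z\|<1/j_0\}$ implies $\max_{j\le j_0}Z(a_j)\ge NV$. Otherwise, apply Lemma 5 to violating runs for $T=1,2,\dots$ and take a diagonal subsequence. By (16) and Proposition 2(b), the limit is an admissible pair on $(-\infty,0]$ with mean $z$ and cost at most $V$. This is a contradiction. Hence
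$$\Pr\{\|\bar x_N-z\|<1/j_0\}\le(j_0+1)e^{-NV}.$$

*Lower bound.* Suppose $I(z)<\infty$, and fix $\delta\in(0,1)$. Below, $C_1$ denotes constants independent of $\delta$.

If $\mu=0$, take $T>c_\delta/\delta$. Since $I_T^{**}(z)\le I(z)$, there are finitely many admissible pairs and convex weights whose weighted mean is within $\delta$ of $z$ and whose weighted cost is at most $I(z)+\delta$. Assign the blocks to these pairs so that the proportions of indices converge to the weights.

If $\mu>0$, take one pair with mean $z$ and cost at most $I(z)+\delta$. Restrict it to $[-T,0]$, where $c_\delta e^{-\mu(T-c_\delta)}\le\delta$.

Apply Lemma 6 to each chosen pair. Define a law $Q$ of the samples by giving $\xi_k$ the conditional density $D_{t_k,U_k,x^k}$ on the blocks, and density one elsewhere. The chain rule for relative entropy, Lemma 6(b) and (11), with (16) if $\mu>0$, give
$$\mathrm{KL}(Q\,\|\Pr)\le N\big(I(z)+C_1\delta+o(1)\big).\tag{18}$$

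By Lemma 6(a), $\mathbb E_Q\|g^k\|^2$ is bounded. By (17), the expected fraction of indices in irregular blocks is thus $O(1/R)$. On each block, let
$$W=\max_l\Big\|\sum_{k=k_0}^l\eta_kU_k^*\big(g^k-v(t_k,U_k,x^k)\big)\Big\|.$$
Doob's inequality gives $\mathbb E_QW^2=O(\eta_{k_0})$. So the expected fraction of indices in blocks with $W>\eta_{k_0}^{1/4}$ tends to zero.

Take any sequence of the remaining blocks that are assigned to the same pair $(p^\circ,u^\circ)$. By Lemma 5, a subsequence has an admissible limit $(p,u)$. Since $W\to0$, (10) gives $u=\int U^*v(t,U,\operatorname{Re}Up)\,dU$. By Lemma 6(c), $\|p-p^\circ\|\le2\delta$ after the first $c_\delta$ units of time. Our choice of $T$ makes the weight of all earlier times at most $\delta$.

It follows from (10) that the averages of $x^k$ on these blocks are uniformly within $C_1\delta+o(1)$ of the means of the assigned pairs. Letting $R\to\infty$, we conclude that
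$$\limsup_N\mathbb E_Q\|\bar x_N-z\|\le C_1\delta.$$
Thus $E=\{\|\bar x_N-z\|<r\}$ satisfies $Q(E)\ge1-C_1\delta/r-o(1)$. The entropy inequality (Kipnis and Landim, 1999, Proposition A1.8.2) gives
$$\ln\Pr(E)\ge-\frac{\mathrm{KL}(Q\,\|\Pr)+\ln2}{Q(E)}.$$
Insert (18), let $N\to\infty$, and then let $\delta\downarrow0$. This proves the lower bound $-I(z)$. □

**Corollary 8.** *Let $J(\varepsilon)=\inf\{I(z)\mid z\in\mathscr X,\ F(z)-\theta^*\ge\varepsilon\}$. At every continuity point $\varepsilon>0$ of this nondecreasing $[0,\infty]$-valued function,*
$$\lim_{N\to\infty}\frac1N\ln\Pr\{\theta_1(\bar x_N)+\theta_2(\bar y_N)-\theta^*\ge\varepsilon\}=-J(\varepsilon).$$
*For every $\varepsilon>0$, we have $N^{-1}\ln\Pr\{\|A\bar x_N+B\bar y_N-b\|\ge\varepsilon\}\to-\infty$. Under (S1) or (S2), $J(\varepsilon)\ge\varepsilon^2/(4\sigma^2D_X^2)$, where $D_X$ is the diameter of $\mathscr X$.*

*Proof.* By (7), $A\bar x_N+B\bar y_N=(\chi^0-\chi^N)/(\alpha\beta N)$. On $\Omega_N$ this is $O(N^{-1/2})$ by Lemma 4, and so is $\bar y_N-y(\bar x_N)$. The two limits follow from (3), Theorem 7 and continuity of $\theta_1$ and $\theta_2$.

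The light-tail condition implies $\Lambda(x,a)\le\langle a,\nabla\theta_1(x)\rangle+\sigma^2\|a\|^2$; see Nemirovski *et al.* (2009). Let $x^*$ be optimal, and take $a=s(x^*-p)$, $s>0$, in the definition of $\ell$. Admissibility and convexity give
$$\ell(p,u)\ge s\big(F(\Pi p)-\theta^*\big)+\tfrac s2\tfrac d{dt}\|p-x^*\|^2-s^2\sigma^2D_X^2.$$
Average over $[0,T]$, use convexity of $F$, let $T\to\infty$, and optimize over $s$. □

**Remark 9.** (i) The rate function has a closed form if $S=0$, $\mu=0$ and $G=\nabla\theta_1+\xi$ with standard Gaussian $\xi$:
$$I=\Big(\tfrac12\operatorname{dist}\big(0,\partial(F+\iota_{\mathscr K})(\cdot)\big)^2\Big)^{**}.$$
Constant pairs give "$\le$". For "$\ge$", note that $\ell=\frac12\|\dot p+\zeta\|^2$ with $\zeta\in\partial(F+\iota_{\mathscr K})(p)$, and that $\langle\zeta,\dot p\rangle=\frac d{dt}F(p)$ has bounded integral. For example, $\theta_1=x^2/2$, $\theta_2=|y|$, the constraint $x=y$, $\mathscr X=[-2,2]$ and $\mathscr Y=\mathbb R$ give $I(z)=2|z|$ for $|z|\le1$.

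(ii) Monotonicity alone cannot replace Assumption (iii). Take $A=0$, $\mathscr X=[-1,1]$ and $G=\xi x$, with $\xi$ uniform on $\{0,1\}$. From $x^0=0$ the output is always zero. From $x^0=1$ it equals one with probability $2^{-N}$. The exponent then depends on the starting point.

### 3.3 Resonance and the penalty parameter

In this subsection we use (S1) or (S2). Consider the *projected variant* of Algorithm 1, in which $\mathscr X$ is replaced by $\mathscr X\cap\ker S$. It solves the same problem, but its $x$-subproblem enforces exactly those equations that $y$ cannot absorb. Theorem 7 applies to it within $\ker S$, where the corresponding matrix $S$ is zero. Its rate function $I^0$ therefore involves no oscillations and does not depend on $\beta$.

**Theorem 10.**

*(a) We always have $I\le I^0$, and $I\to I^0$ pointwise as $\beta\to\infty$. If $\operatorname{rank}(PA)$ is $0$ or $n_1$, then $I=I^0$.*

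*(b) Let $A,B$ be any matrices with $B$ of full column rank and $0<\operatorname{rank}(PA)<n_1$. Let $s$ be a positive singular value of $PA$. There is an instance with these matrices and strongly convex $\theta_1$ for which $I^0=+\infty$ away from the solution, whereas*
$$J(\varepsilon)=(6+\beta s^2)^2\sqrt{\varepsilon/2}\qquad\text{for all }\beta>0,\ 0<\varepsilon<\tfrac18.$$

*(c) For every positive rational $s_0$, there are a strongly convex $\theta_1$ and an oracle with the following property. Under the constraints $x_1=y$, $x_2=0$, $sx_3=0$, the exponent $J(\varepsilon)$ is finite for small $\varepsilon>0$ when $s=s_0$. It is infinite for all $\varepsilon>0$ at every other $s$ near $s_0$.*

*Proof.* (a) Jensen's inequality gives $\Phi(q)\ge\Phi(\Pi q)=h(\Pi q)$ for $q\in\mathscr D$. It also gives $\bar\Lambda(p,a)\ge\bar\Lambda(p,\Pi a)=\Lambda(p,\Pi a)$ for $p\in\mathscr K\cap\ker S$. Hence every admissible pair of the projected variant is admissible for SLG-ADMM, with the same cost. This proves $I\le I^0$. If $PA=0$, the two methods coincide. If $\operatorname{rank}(PA)=n_1$, then $\Pi=0$ and both rate functions equal $\iota_{\{0\}}$.

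For the limit, it suffices by (4) to prove $\limsup_{\beta\to\infty}I_T^*(c)\le(I_T^0)^*(c)$ for fixed $T$ and $c$. Take nearly maximizing pairs $(p_\beta,u_\beta)$ along a sequence realizing the upper limit. We may assume that their costs are bounded. Since $\ell(p,u)\ge\|u\|^2/C-C$, a subsequence of $u_\beta$ has a weak limit $u$ in $L^2$. For $r<t$, (6) with $q=\Pi p_\beta(r)$ gives
$$\tfrac12\|p_\beta(t)-\Pi p_\beta(r)\|^2+\frac\beta4\int_r^t\|Sp_\beta\|^2\le\tfrac12\|p_\beta(r)-\Pi p_\beta(r)\|^2+C\sqrt{t-r},\tag{19}$$
with $C$ independent of $\beta$. So $p_\beta-\Pi p_\beta\to0$ in $L^2$, and at a.e. time along a subsequence.

Pass to a further subsequence that converges on a countable dense set of such times. By (19), $p_\beta(t)$ converges for every $t>0$ to some $p(t)\in\mathscr K\cap\ker S$. For $q\in\mathscr K\cap\ker S$, inequality (6) passes to the limit, using $\Phi(p_\beta)\ge h(\Pi p_\beta)$. By Proposition 2, $(p,\Pi u)$ is admissible for the projected variant, and its cost is at most the lower limit of the costs. The means converge, so (a) follows.

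(b) Use an orthonormal eigenbasis of $S$ whose first two eigenvalues are $0$ and $s$. Take $\mathscr X=[-1,1]^{n_1}$, $\mathscr Y=\mathbb R^{n_2}$, $b=0$, $\theta_2=0$, and
$$\theta_1(x)=\tfrac12\|x\|^2+(3-x_1)x_2^2,\qquad G(x,\xi)=\nabla\theta_1(x)+(0,\xi,0,\dots,0),$$
with $\xi$ standard Gaussian. The leading $2\times2$ block of the Hessian has first entry $1$ and determinant $7-2x_1-4x_2^2\ge1$ on $\mathscr X$. So the Assumption holds with $\kappa>0$. The projected variant never sees the noise and converges deterministically to $0$. Thus $I^0=\iota_{\{0\}}$.

Here $\mathscr D=\{p\in\mathscr V\mid|p_j|\le1\text{ for all }j\}$, and $p_1$ is real. Put $\varrho=|p_2|$. The terms of $\bar\Lambda$ containing $a_1$ or $a_2$ are
$$a_1\big(p_1-\tfrac12\varrho^2\big)+\big(\tfrac72-p_1\big)\langle a_2,p_2\rangle+\tfrac14|a_2|^2.$$
Each other coordinate contributes $\langle a_j,p_j\rangle$ or half of it. Finite cost therefore forces $|p_j(t)|\le e^{-t/2}$ for $j\ge3$, and
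$$\dot p_1=-p_1+\tfrac12\varrho^2,\qquad\ell=\big|u_2-(\tfrac72-p_1)p_2\big|^2.$$
No normal term occurs in the equation for $p_1$, since its drift points strictly inward at $\pm1$. In particular, $\operatorname{dist}(p_1(t),[0,\frac12])\le e^{-t}$. The mean of the pair is thus within $O(1/T)$ of the segment
$$\Sigma=\{(z_1,0,\dots,0)\mid0\le z_1\le\tfrac12\},$$
and $I=+\infty$ off $\Sigma$.

Let $\Gamma=(7+\beta s^2)/2-p_1>0$. Admissibility gives $\ell=|\dot p_2+(\Gamma+w)p_2|^2$, where $w\ge0$ vanishes unless $\varrho=1$. Since $\dot\varrho=0$ a.e. where $\varrho\in\{0,1\}$, taking the radial component yields
$$\ell\ge(\dot\varrho+\Gamma\varrho)^2\ge\Gamma^2\varrho^2+\Gamma\tfrac d{dt}\varrho^2.$$
Use $\varrho^2=2(\dot p_1+p_1)$, and integrate the second term by parts. Then
$$\int_0^T\ell\ge2\int_0^T\Gamma^2p_1+2\int_0^T\dot p_1^2-C\ge\tfrac12(6+\beta s^2)^2\int_0^Tp_1-C,$$
with $C$ independent of $T$. Hence $I(z)\ge\frac12(6+\beta s^2)^2z_1$ on $\Sigma$.

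The constant paths $p=0$ and $p=(\frac12,1,0,\dots,0)$, with $u=-\frac\beta2S^2p$, attain this bound at the two ends of $\Sigma$. By convexity, equality holds on all of $\Sigma$. Since $F(z)-\theta^*=z_1^2/2$ there, (b) follows.

(c) Write $s_0=j/l$ in lowest terms. Here $S=\operatorname{diag}(0,1,s)$. Take $\mathscr X=[-1,1]^3$, $\mathscr Y=\mathbb R$, $\theta_2=0$, and
$$\theta_1(x)=\tfrac L2\|x\|^2-x_1x_2^jx_3^l,$$
with $L\ge1$ large enough for strong convexity. Add independent standard Gaussian noise to the last two coordinates of the gradient. Then $\ell(p,u)$ is finite exactly when $u_1=Lp_1-M(p)$, where
$$M(p)=\int(\operatorname{Re}Up)_2^j\,(\operatorname{Re}Up)_3^l\,dU.$$
Along $U=e^{-itS}$, the integrand has frequencies $j'+l's$, with $|j'|\le j$, $|l'|\le l$, $j'\equiv j$ and $l'\equiv l\pmod2$. Since $j$ and $l$ are not both even, $(j',l')\ne(0,0)$.

For $s\ne s_0$ near $s_0$, none of these frequencies vanishes. Then $M\equiv0$, every pair of finite cost has $|p_1(t)|\le e^{-t}$, and $I=\iota_{\{0\}}$.

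For $s=s_0$ and $p_2=p_3=1$, $M(p)$ is the time average $M_0$ of $\cos^j(t)\cos^l(s_0t)$. All coefficients in its exponential expansion are positive, and $j-ls_0=0$. Hence $0<M_0\le1$. The constant path $p=(M_0/L,1,1)$, with $u=-\frac\beta2S^2p$, has finite cost and a nonoptimal mean. □

**Remark 11.** In (b) and (c), all sample losses coincide on the feasible set. Solving the sampled problem therefore gives the exact solution for every sample, and the finite exponent of SLG-ADMM is caused entirely by the multiplier dynamics. Noise in phase with the primal–dual oscillation keeps $x^k$ swinging across the feasible set. The nonlinearity of $\nabla\theta_1$ converts this motion into a bias along that set. The ergodic constraint violation does not reveal the failure: by Corollary 8, it remains small outside an event of superexponentially small probability.

## 4. Conclusion

We have determined the exact exponential probability that the ergodic output of SLG-ADMM misses a fixed tolerance. The acceleration factor has no effect on this exponent, although it may affect lower-order terms. The penalty parameter has no effect when $\operatorname{range}A\subseteq\operatorname{range}B$. Otherwise it damps a resonance that can be the dominant cause of failure. The results are asymptotic and use a compact $\mathscr X$, an injective $B$ and monotone sample gradients. Unbounded domains and penalties that grow with the iteration count are not covered.
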